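# SepFlip: The Approximation Exponent of Label Flipping in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Label flipping repairs a training set for individual fairness by changing as few labels as possible, subject to a limit on the total weight of similar pairs with different labels. Zhang, Tae, Park, Chu and Whang introduced this problem, stated that it is NP-hard, and gave an LP rounding with an instance-dependent additive guarantee.

We determine how well the problem can be approximated on nearest-neighbor graphs and bounded-degree threshold graphs in every fixed dimension $d\ge3$. Our algorithm SepFlip never exceeds the limit and, when the number of neighbors is bounded, flips $O(\mathrm{OPT}^d)$ labels. It is therefore an $O(n^{1-1/d})$-approximation. We prove that the ratio $n^{1-1/d-\varepsilon}$ is NP-hard to achieve, even for lattice points with equal similarity weights and at most three similar examples each. The algorithm also gives ratio $O(w)$ on any graph with a given tree decomposition of width $w$, in time polynomial in both $n$ and $w$.

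## 1 Introduction

Individual fairness [8] asks that people who are alike receive like outcomes. One way to promote it is to correct the training labels before fitting a model. The iFlipper system of Zhang et al. [19] does this on a graph whose vertices are examples and whose edges join similar examples. An edge with differently labeled ends is a violation. The task is to bring the total weight of the violations below a limit using the fewest flips.

How close to the fewest flips can an efficient algorithm get? The main theorem of [19] says that finding the exact optimum is NP-hard. This leaves two questions open. First, it does not exclude any approximation ratio greater than one. Second, it concerns arbitrary graphs, whereas the graphs used in [19] are built from Euclidean feature vectors by a nearest-neighbor rule or a distance threshold.

Our main contribution answers both questions together: *in dimension $d\ge3$, the best polynomial-time ratio for these graphs has exponent exactly $1-1/d$.*

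The algorithm starts from the same linear program (LP) as iFlipper. Rounding this LP can flip a huge cluster of examples when a few flips would suffice. Flipping only part of the cluster is dangerous, because it creates violations along the boundary of that part. We show that, after some minimum-cut tests, each boundary vertex can be repaired with $O(\mathrm{OPT})$ flips, whatever the edge weights. It then suffices to find a part with few boundary vertices, and geometric separators supply one.

The lower bound starts from hard instances of maximum degree three. We draw them in the integer lattice, losing exactly the factor that the algorithm gains.

The paper proceeds as follows.

- We define the problem, state our results, and show why plain LP rounding is not enough (Section 2).
- We present SepFlip and prove its guarantees (Section 3).
- We discuss earlier work and open questions (Sections 4 and 5).
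- We prove the matching hardness result (Appendices A–C).

## 2 Problem Definition

### 2.1 Preliminaries

There are $n$ examples and a symmetric matrix $W$ of nonnegative rational similarities. The *similarity graph* $G$ has an edge $ij$ whenever $W_{ij}>0$. We identify a binary labeling with the set $Y$ of examples labeled 1, and write $Y'$ for the original labeling.

**Definition 1 (Total Error and Flips).** The total error $f(Y)$ is the weight of the edges with exactly one end in $Y$. The number of flips is $c(Y)=|Y\triangle Y'|$.

**Similarity Graphs.** Suppose the examples are distinct points of $\mathbb R^d$. The *$k$NN graph* joins two points if either is among the $k$ nearest neighbors of the other, with ties broken arbitrarily. The *threshold graph* joins two points if their squared distance is at most $T$. In [19], such an edge has weight $e^{-\theta\|x_i-x_j\|^2}$.

Our algorithm allows any nonnegative weights on these edges. In our hard instances all edges have the same length, so the weights of [19] are all equal and can be scaled to 1.

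**Definition 2 (Separators).** Let $a\ge1$ and $0\le\beta<1$. A graph has *$(a,\beta)$-separators* if every vertex set $R$ can be partitioned in polynomial time into $A,B,X$ with no edge between $A$ and $B$, with $|X|\le a|R|^\beta$, and with $|A|,|B|\le\vartheta|R|$. Here $\beta$ and $\vartheta<1$ are fixed constants.

### 2.2 Label Flipping Optimization Problem

Given $m\ge0$, a labeling is *feasible* if $f(Y)\le m$. The problem is to attain

$$\mathrm{OPT}=\min\{c(Y): f(Y)\le m\}.\tag{1}$$

This is the MIQP of [19], except that we count each pair once, which only rescales $m$. Our main result is the following.

**Theorem 1.**

*(a) Fix $d\ge2$. Suppose $G$ is the $k$NN graph of $n$ distinct points in $\mathbb R^d$, or a threshold graph of maximum degree at most $k$ on such points. A deterministic polynomial-time algorithm finds a feasible labeling with $O(k\cdot\mathrm{OPT}^d)$ flips. Its approximation ratio is $O(k^{1/d}n^{1-1/d})$.*

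*(b) Fix $d\ge3$ and a sufficiently small $\varepsilon>0$. It is NP-hard to distinguish*

$$\mathrm{OPT}\le n^{1/d+\varepsilon}\qquad\text{from}\qquad \mathrm{OPT}\ge n^{1-\varepsilon}.$$

*This holds with unit weights, for points of $\mathbb Z^d$ whose threshold graph for $T=1$ has maximum degree three and equals their 2NN graph.*

So both exponents in part (a) are optimal for $d\ge3$. Unless P = NP, no polynomial-time algorithm has ratio $O(n^{1-1/d-\varepsilon})$, and none always finds a feasible labeling with $O(\mathrm{OPT}^{d-\varepsilon})$ flips.

The proof of part (b) is in Appendix A. Part (a) follows from a result that needs no geometry.

**Theorem 2.** *A deterministic polynomial-time algorithm finds a feasible labeling with*

*(a) at most $(10w+20)\,\mathrm{OPT}$ flips, given a tree decomposition of $G$ of width $w$;*

*(b) $O\big((a\cdot\mathrm{OPT})^{1/(1-\beta)}\big)$ flips, and hence ratio $O(an^\beta)$, if $G$ has $(a,\beta)$-separators.*

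### 2.3 Baseline Algorithms

**Dynamic Programming.** Problem (1) can be solved exactly over a tree decomposition in time $2^{O(w)}n^{O(1)}$. This is not polynomial for the graphs of Theorem 1, whose treewidth can be of order $n^{1-1/d}$.

**LP Rounding.** iFlipper solves the LP relaxation of (1), rounds the fractional labels, and then undoes flips while the limit allows. The result is feasible, but its ratio can be $\Omega(n)$ even on a forest.

**Example 1.** Take a path with $h$ vertices labeled 1 followed by $h$ vertices labeled 0, and give each of its edges weight $2h$. Add a separate edge of weight 1 with differently labeled ends, and let $m=2h$. Flipping one end of this edge is feasible, so $\mathrm{OPT}=1$.

In the LP, a unit of flipping removes two units of error on the path and only one on the separate edge. Every LP optimum therefore leaves the separate edge alone. Any feasible binary labeling that does the same must make the path constant, which takes $h$ flips.

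## 3 SepFlip

We first extract two nested labelings from the LP (Section 3.1). We then freeze labels that are forced in every optimal solution (Section 3.2). Next we turn any set with a small boundary into a feasible solution (Section 3.3) and show how to find such a set (Section 3.4). Section 3.5 assembles the algorithm.

If $Y'$ is feasible, we return it. Otherwise we try every guess $q\in\{1,\dots,n\}$ for the optimum. The analysis concerns the run with $q=\mathrm{OPT}$, and $Y^*$ denotes an optimal labeling.

### 3.1 From the LP to Two Labelings

The algorithm maintains a set of *frozen* vertices with fixed labels. The other vertices are *free*. A labeling is *allowed* if it respects the frozen labels. Initially every vertex is free, and we will ensure that $Y^*$ stays allowed.

Consider the LP

$$\min\sum_i|y_i-y_i'|\quad\text{s.t.}\quad\sum_{i<j}W_{ij}|y_i-y_j|\le m,\quad y\in[0,1]^n,\tag{2}$$

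with the frozen coordinates fixed. Its value $\tau$ satisfies $0\le\tau\le q$. Let $\mu\ge0$ be an optimal dual multiplier for the error constraint, and define

$$H(Y)=c(Y)+\mu\,(f(Y)-m)-\tau.\tag{3}$$

By LP duality, $H(Y)\ge0$ for every allowed $Y$.

**Lemma 3.** *We can find nested allowed labelings $Y_0,Y_1$ with $H(Y_0)=H(Y_1)=0$, $c(Y_0)\le q$ and $f(Y_1)\le m$.*

*Proof.* Let $y$ be optimal for (2), and let $Y=\{i:y_i>z\}$ for a uniform $z\in[0,1)$. Then $\mathbb E\,c(Y)=\tau$ and $\mathbb E f(Y)\le m$, so $\mathbb E H(Y)\le0$. Each of the finitely many level sets is allowed and has positive probability, so each has $H=0$. One of them has $c\le\tau$, and one has $f\le m$. ∎

If $\mu=0$, then $c(Y_1)=\tau\le q$ and we return $Y_1$. From now on assume $\mu>0$. Exchanging the names of the two labels if necessary, assume also that $Y_0\subseteq Y_1$. We call $Q=Y_1\setminus Y_0$ the *cluster*. All of its vertices are free.

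### 3.2 Freezing Labels

Let $J=H+c$. For each free vertex $v$ and each $b\in\{0,1\}$, we minimize $J$ over the allowed labelings that give $v$ the label $b$. This is a minimum-cut computation, because $J$ is a nonnegatively weighted cut function plus terms that depend on single vertices.

If some minimum exceeds $2q$, we freeze that vertex $v$ at $1-b$ and solve (2) again.

**Lemma 4.** *This process stops after at most $n$ freezings, and $Y^*$ stays allowed. When it stops, every $v\in Q$ has a known allowed labeling $Y_v\ni v$ with $J(Y_v)\le2q$.*

*Proof.* In every iteration, $J(Y^*)=2q+\mu(f(Y^*)-m)-\tau\le2q$. So no label used by $Y^*$ is ever excluded. The labelings $Y_v$ are minimizers from the last iteration. ∎

### 3.3 Constructing a Feasible Solution

For $P\subseteq Q$, let $\partial P$ be the set of vertices of $Q\setminus P$ that have a neighbor in $P$. We call $P$ a *patch* if

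$$|P|\ge q\,(2|\partial P|+3).\tag{4}$$

This condition does not involve the edge weights.

**Lemma 5.** *If $P$ is a patch, then*

$$Y=Y_0\cup P\cup\bigcup_{v\in\partial P}Y_v$$

*is feasible and has at most $2|P|$ flips.*

*Proof.* Let $U=Y_0\cup\bigcup_{v\in\partial P}Y_v$. Allowed labelings are closed under union and intersection, and $J$ is submodular and nonnegative on them. Hence $J(A\cup B)\le J(A)+J(B)$ for allowed $A,B$. Since $J(Y_0)\le q$, we obtain

$$H(U)+c(U)=J(U)\le q\,(2|\partial P|+1).\tag{5}$$

In particular, $c(Y)\le c(U)+|P|\le2|P|$.

We next show that $H(Y)\le H(U)$. Put $P'=P\setminus U$. A vertex of $Y_1\setminus P'$ with a neighbor in $P'$ lies in $Y_0$, in $P\cap U$, or in $\partial P$. In each case it lies in $U$. Thus the sets $U\cap Y_1\subseteq Y_1\setminus P'$ contain the same neighbors of $P'$, and adding $P'$ changes $H$ by the same amount at both. By submodularity,

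$$
\begin{aligned}
H(U\cup P')-H(U)&\le H((U\cap Y_1)\cup P')-H(U\cap Y_1)\\
&=H(Y_1)-H(Y_1\setminus P')\le0.
\end{aligned}
$$

The last step holds because $H(Y_1)=0$ and $Y_1\setminus P'$ is allowed.

Finally, every vertex of $P$ with original label 1 is flipped in $Y_0$, so there are at most $q$ such vertices. The other vertices of $P$ are flipped in $Y$, which gives $c(Y)\ge|P|-q$. By (3), (5) and (4),

$$\mu\,(f(Y)-m)=H(Y)+\tau-c(Y)\le q\,(2|\partial P|+3)-|P|\le0.$$

Since $\mu>0$, the labeling $Y$ is feasible. ∎

### 3.4 Finding a Patch

**Lemma 6.** *Let $K=(5w+10)q$ in the setting of Theorem 2(a). Let $K=(Caq)^{1/(1-\beta)}$ in the setting of Theorem 2(b), where $C=C(\beta,\vartheta)$ is a large constant. If $|Q|>K$, we can find a patch of size at most $K$ in polynomial time.*

*Proof.* **Tree decompositions.** Put $z=(2w+5)q$ and root the decomposition. For a tree node $x$, let $Q_x$ consist of the vertices of $Q$ that occur below $x$ but not in its bag. At the root, $|Q_x|\ge z$. Choose a lowest $x$ with this property.

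The subtrees of the children of $x$ partition $Q_x$ into parts of size at most $z+w$. All outside neighbors of each part lie in the bag of $x$. Take parts until their union $P$ has at least $z$ vertices. Then $|\partial P|\le w+1$ and $z\le|P|\le2z+w\le K$, so $P$ is a patch.

**Separators.** We maintain sets $S\subseteq R\subseteq Q$ with no edge between $R\setminus S$ and $Q\setminus R$, starting from $(R,S)=(Q,\emptyset)$. While $|R|>K$, partition $R$ into $A,B,X$ as in Definition 2. Both pairs

$$\big(A\cup X,\ (S\cap A)\cup X\big)\qquad\text{and}\qquad\big(B\cup X,\ (S\cap B)\cup X\big)$$

satisfy the invariant. Their first sets have total size at least $|R|$, and their second sets have total size at most $|S|+2|X|$. We continue with the pair that has the smaller ratio $|S|/|R|$. This ratio grows by at most $2a|R|^{\beta-1}$.

We have $|X|/|R|\le aK^{\beta-1}=1/(Cq)$. So for large $C$, each step multiplies $|R|$ by a factor between $1-\vartheta$ and $(1+\vartheta)/2$. Summing a geometric series, the final pair satisfies

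$$|S|/|R|=O\big(1/(Cq)\big)\le1/(8q),\qquad 6q\le(1-\vartheta)K\le|R|\le K.$$

For $P=R\setminus S$ we have $\partial P\subseteq S$, and therefore $q(2|\partial P|+3)\le|R|/4+|R|/2\le|P|$. ∎

### 3.5 Putting Everything Together

For each guess $q$, SepFlip performs the following steps.

1. Solve (2) and freeze labels until no further freezing applies.
2. Compute $Y_0$, $Y_1$ and $Q$. If $\mu=0$ or $|Q|\le K$, record $Y_1$.
3. Otherwise find a patch by Lemma 6 and record the labeling of Lemma 5.

A guess is discarded if a step fails. The output is the best feasible labeling recorded.

*Proof of Theorem 2.* For $q=\mathrm{OPT}$, Step 2 uses at most $q+K\le2K$ flips, and Step 3 uses at most $2K$. The ratio in part (b) follows from $\min(n,2K)\le n^\beta(2K)^{1-\beta}=O(an^\beta q)$. ∎

*Proof of Theorem 1(a).* A family of balls has *ply* at most $\kappa$ if no point lies in more than $\kappa$ of them. We use the following separator theorem [15, 9]. For fixed $d$ and $N$ balls of ply at most $\kappa$ in $\mathbb R^d$, one can find in deterministic polynomial time a sphere that meets $O(\kappa^{1/d}N^{1-1/d})$ balls and has at most $\vartheta N$ of the others on each side. Here $\vartheta<1$ depends only on $d$.

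For a threshold graph, put a ball of radius $\sqrt T/2$ around each point. Balls with a common point give a clique, so the ply is at most $k+1$.

For a $k$NN graph, let each ball reach the $k$th nearest neighbor of its center. Given a point $z$, cover space by $O(1)$ cones with apex $z$ and angular diameter below $60^\circ$. Among the centers other than $z$ that lie in one cone and whose balls contain $z$, let $x$ be farthest from $z$. The others are strictly closer to $x$ than $z$ is, so there are fewer than $k$ of them. The ply is thus $O(k)$.

In both cases adjacent points have intersecting balls, and the ply bound passes to subfamilies. So $G$ has $(O(k^{1/d}),1-1/d)$-separators, and Theorem 2(b) applies. ∎

**Complexity Analysis.** Each guess uses $O(n)$ LPs, $O(n^2)$ minimum cuts, and one search for a patch.

## 4 Related Work

The closest work is iFlipper [19], which introduced problem (1) and relaxation (2). Theorem 1(b) strengthens its hardness theorem, and our proof is independent of it. The reduction in the arXiv version of [19] starts from deciding whether an $s$–$t$ cut with at most $k$ edges exists, which is a minimum-cut question. Our cluster plays the role of the set of fractional labels in iFlipper's rounding.

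Lagrangian relaxation gives bicriteria guarantees for related budgeted cut problems [5, 11], but those solutions may exceed the budget. With a strict budget, Chestnut and Zenklusen [6] give a $2(n-1)$-approximation for flow interdiction and budgeted minimum cut. They also show that a ratio $\alpha(n)$ for flow interdiction yields a ratio $2\alpha(n^2)^2$ for Densest $k$-Subgraph. That problem is hard within $n^{1/(\log\log n)^{O(1)}}$ under the Exponential Time Hypothesis [14], and constant-factor NP-hardness has recently been derived from a preprint of OpenAI [17]. These results give neither a sublinear ratio on geometric graphs nor a matching lower bound.

Several of our tools come from elsewhere. Freezing is a form of variable fixing from integer programming. The separator descent in Lemma 6 follows Frederickson's graph divisions [10], and the lattice drawing is in the spirit of Kolmogorov and Barzdin [13]. The passage from implications to cuts goes back to Picard [16].

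In Appendix C, Lemma 8.1 is a vector-valued version of the lossless expander of Kalev and Ta-Shma [12], and its proof follows their method. The recursion is modeled on proof composition [3]. Its decoding step combines the cone argument for near coverings (see [7]) with the analysis of tensor-code tests [4, 18].

## 5 Conclusion and Future Work

For nearest-neighbor and threshold similarity with a bounded number of neighbors, label flipping has approximation exponent exactly $1-1/d$ in every fixed dimension $d\ge3$, unless P = NP. The algorithm that attains this exponent respects the error limit and needs only small vertex separators.

In the plane we obtain ratio $O(\sqrt n)$ but no matching lower bound, because our drawing uses a third dimension to avoid crossings. Threshold graphs of unbounded degree also remain open. Our results are theoretical, and we have not evaluated SepFlip on real datasets.

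## A Proof for Theorem 1(b)

We start from the following lemma, which is proved in Appendix B.

**Lemma 7.** *For every $0<\varepsilon<1/2$, it is NP-hard to distinguish $\mathrm{OPT}\le n_0^\varepsilon$ from $\mathrm{OPT}\ge n_0^{1-\varepsilon}$ on unit-weight graphs with $n_0$ vertices, all of degree two or three.*

Let $G_0$ be such an instance, with optimum $\mathrm{OPT}_0$. Let $\ell$ be the least multiple of 6 with $\ell^{d-1}\ge3n_0$. We draw $G_0$ in $\mathbb Z^d$ so that every edge becomes a path of length $\Theta(\ell)$.

**Step 1: Routing.** Call the points of $[\ell]^{d-1}$ *slots*. Divide each row into consecutive triples and give each vertex of $G_0$ its own triple. Put a token for each of its edge-ends on the first two or three slots of that triple. Also divide each row into consecutive pairs, and give each edge its own pair as the destination of its two tokens.

In one *round*, we may swap the contents of disjoint pairs of adjacent slots. Any permutation of a path with $\ell$ vertices takes at most $\ell$ rounds. For Cartesian products, the number of rounds needed satisfies $rt(G_1\times G_2)\le2rt(G_1)+rt(G_2)$. Both bounds are constructive [1]. So we can route all tokens in exactly $R=(2d-3)\ell$ rounds, some possibly idle.

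**Step 2: Drawing.** Represent slot $a$ at height $z$ by the point $(3a,z)$. At height 0, join the occupied slots of each triple by a segment. The second slot represents the vertex. Tokens move straight up between consecutive heights.

To swap slots $a$ and $a+e_i$ in round $j$, choose a horizontal direction $e_{i'}\ne e_i$. It exists because $d\ge3$.

- At height $3j-2$, the first token steps from $3a$ to $3a+e_{i'}$ and then moves to $3a+e_{i'}+3e_i$.
- At height $3j-1$, the second token moves from $3a+3e_i$ to $3a$.
- At height $3j$, the first token steps to $3a+3e_i$.

These two tracks are disjoint. They stay within horizontal $\ell_\infty$-distance 1 of their own two slots, so they also avoid all other tracks. At height $3R+1$, join the two tokens of each edge by a segment.

Now double all coordinates and insert the midpoint of each drawn lattice edge. A midpoint has exactly one odd coordinate, and among our points it is at distance 1 only from the two ends of its edge. Hence the threshold graph for $T=1$ is a subdivision of $G_0$.

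Every point has at least two others at the minimum possible distance 1, and every edge has an end with exactly two. So this graph is also the 2NN graph, however ties are broken. Each edge of $G_0$ receives between $2\ell$ and $O(\ell)$ interior points, and $n=\Theta(n_0\ell)=\Theta(\ell^d)$.

**Step 3: Comparing optima.** Split the interior of each subdivided edge into two *arms* of at least $\ell$ points, one for each end. A vertex $v$ and its arms form the *star* of $v$. Give the whole star the original label of $v$, and keep the limit $m$. Flipping whole stars shows that $\mathrm{OPT}=O(\ell\cdot\mathrm{OPT}_0)$.

Conversely, take a feasible labeling with $F$ flips. If the star of $v$ has fewer than $\ell$ flips, each of its arms contains an unflipped point. Restore the original label at $v$ and between $v$ and these points. All affected edges now have equally labeled ends, so the error does not increase.

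After doing this for every such $v$, at most $F/\ell$ vertices of $G_0$ are flipped. Their labels are feasible in $G_0$, since a path with differently labeled ends contains a violation. Thus $\mathrm{OPT}\ge\ell\cdot\mathrm{OPT}_0$.

The two cases of Lemma 7 become $\mathrm{OPT}=O(n^{1/d}n_0^\varepsilon)$ and $\mathrm{OPT}=\Omega(n/n_0^\varepsilon)$. Since $n_0=o(n)$, the theorem follows. ∎

## B Proof for Lemma 7

We pass through an algebraic problem over a prime field $\mathbb F=\mathbb F_p$.

**Definition 3 (List System).** A list system has nodes and arcs. A node $u$ has an $\mathbb F$-vector space $V_u$, a set $R_u\subseteq V_u$ of permitted vectors, and a rational *price* $c_u$. An arc $(u,v,\pi,\gamma)$ has a linear map $\pi:V_u\to V_v$ and a rational coefficient $\gamma>0$. The *energy* of lists $A_u\subseteq R_u$ is

$$\mathcal E=\sum_uc_u|A_u|+\sum_{(u,v,\pi,\gamma)}\gamma\,|\pi(A_u)\setminus A_v|.$$

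The *balance* is $\sum c_u$, and the *weight* is $\sum|c_u|+\sum\gamma$. The *size* is the number of nodes and arcs, and the *width* is $\max\dim V_u$. A *solution* is a choice of $x_u\in R_u$ with $\pi(x_u)=x_v$ on every arc. The system is *$t$-sound* if $\mathcal E\ge0$ whenever all lists have size at most $t$.

By the PCP theorem [2, 3], there is a rational $\delta>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas (*yes-instances*) from those in which every assignment violates at least a $\delta$ fraction of the clauses (*no-instances*). Appendix C proves the following.

**Lemma 8.** *Fix a large integer $s$, and put $r=\lceil400\ln s\rceil$. Given a formula of sufficiently large size $N$, we can construct in polynomial time a prime $p\in[N^{2s},2N^{2s}]$ and a list system over $\mathbb F_p$ such that:*

- *all prices and coefficients are integers, and the balance is at most $-1$;*
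- *the size is at most $p^r$, the weight at most $p^{r+2}$, and the width at most $s+4r$;*
- *the system has a solution for a yes-instance, and is $t$-sound for a no-instance, where $t=p^{s-3}$.*

We turn this system into a graph. Constants in the exponents $O(r)$ below are absolute.

**Step 1: A set function.** Create a vertex $(u,x)$ of price $c_u$ for each $x\in R_u$. For each arc $(u,v,\pi,\gamma)$ and each $z\in\pi(R_u)$, build a balanced binary tree, directed towards its root, whose leaves are the vertices $(u,x)$ with $\pi(x)=z$. Its other vertices, including the root, are new and have price 0. If $z\in R_v$, add an edge from the root to $(v,z)$. Otherwise change the price of the root to $\gamma$. All these edges have weight $\gamma$.

Call the vertex set $\Omega$, so that $|\Omega|\le p^{s+O(r)}$. For $S\subseteq\Omega$, let $\Phi(S)$ be the total price of $S$ plus the weight of the directed edges leaving $S$.

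Consider the lists $A_u=\{x:(u,x)\in S\}$. Each $z\in\pi(A_u)\setminus A_v$ contributes at least $\gamma$ to $\Phi(S)$ through its own tree. Hence $\Phi(S)\ge\mathcal E$, and for a no-instance $\Phi(S)\ge0$ whenever $|S|\le t$.

For a yes-instance, let $S$ contain the vertices $(u,x_u)$ of a solution and their paths to the tree roots. No edge leaves $S$, so $\Phi(S)$ equals the balance and is at most $-1$. Also $|S|\le p^{O(r)}$.

**Step 2: A weighted instance.** A directed edge $xy$ leaves $S$ exactly when $|1_S(x)-1_S(y)|+1_S(x)-1_S(y)$ equals 2, and otherwise this expression is 0. Forgetting directions, we can therefore write

$$2\Phi(S)=\operatorname{cut}(S)+\sum_{x\in S}b_x$$

with integers $b_x$. All weighted degrees and all $|b_x|$ are $O(p^{r+2})$, and hence smaller than $\Lambda=p^{r+3}$.

Add two hypercubes $C_0,C_1$, each with between $|\Omega|+2t$ and twice that many vertices, and with edges of weight $2\Lambda$. Join each $x\in\Omega$ to its own vertex of $C_0$ with weight $\Lambda+b_x$, and to its own vertex of $C_1$ with weight $\Lambda$. Label $C_1$ with 1 and everything else with 0.

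Flipping a set $S\subseteq\Omega$ gives total error $\Lambda|\Omega|+2\Phi(S)$. Set $m=\Lambda|\Omega|-1$. A yes-instance then has $\mathrm{OPT}\le p^{O(r)}$.

For a no-instance, consider a labeling with at most $t$ flips. In a hypercube, a set of $j$ vertices that is at most half of the cube has at least $j$ boundary edges. So undoing the $j$ flips in one cube removes at least $2\Lambda j$ error inside it and adds at most $2\Lambda j$ outside it. Once both cubes are restored, the error is at least $\Lambda|\Omega|>m$. Thus $\mathrm{OPT}>t$.

**Step 3: Degree three.** Every weighted degree $\Delta$ lies between 2 and $p^{O(r)}$. Replace a vertex of weighted degree $\Delta$ by a gadget on $[\Delta]^2$, all carrying its label. The gadget has the row edges $(i,j)(i,j+1)$ and the edges $(i,j)(j,i)$ for $i\ne j$. Its *terminals* are the vertices $(i,i)$. Replace an edge of weight $w$ by $w$ unit edges between terminals, using each terminal once. All degrees are now two or three.

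Flipping whole gadgets multiplies the number of flips by at most $p^{O(r)}$ and preserves the error.

Conversely, suppose $j$ terminals of a gadget carry the minority label. Pair them with distinct majority terminals. The two rows of each pair form a connected subgraph containing a violation, and these subgraphs are disjoint. So giving the whole gadget the majority label removes at least $j$ violations and creates at most $j$. A gadget that ends up flipped already contained a flip. Hence the optimum does not decrease.

The graph has $p^{s-3}\le n_0\le p^{s+O(r)}$ vertices. Its optimum is at most $p^{O(r)}$ for a yes-instance and exceeds $p^{s-3}$ for a no-instance. Since $r/s\to0$, a large constant $s$ proves Lemma 7. ∎

## C Proof for Lemma 8

We begin with a system of width $N$ and reduce its width repeatedly. Find the prime $p$ by trial division, and let $t=p^{s-3}$. We use a parameter $\eta\le1/10$, chosen in Section C.3, for which $1/\eta$ is an integer of size $(\log N)^{O(1)}$. All expectations are over uniform choices.

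### C.1 Lossless Maps

A family of linear maps $(\varphi_y)_{y\in[L]}$ with a common domain is *lossless* if

$$\mathbb E_y|\varphi_y(A)|\ge(1-\eta)|A|\qquad\text{whenever }|A|\le2t.$$

Taking the direct sum of every $\varphi_y$ with an identity map preserves this property, as one sees by partitioning $A$ according to the added component. We write $U[X]_{<D}$ for the polynomials of degree less than $D$ with coefficients in a vector space $U$.

**Lemma 8.1** (after [12]). *If $2\sigma Dp^{(s-1)/\sigma}/\eta\le L\le p$, then the maps $g\mapsto g\bmod(X-y)^\sigma$, $y\in[L]$, are lossless on $U[X]_{<D}$.*

*Proof.* Identify $U$ with an extension field of $\mathbb F$. Put $h=\lceil\sigma p^{(s-1)/\sigma}\rceil$, so that $hD\le\eta L<p$. We show that every nonempty $A$ with $|A|\le2t$ has an element that shares its image with another element for at most $hD$ values of $y$. Removing that element and using induction proves the lemma.

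For a polynomial $P(Z_0,\dots,Z_{\sigma-1})$, write $P[g]=P(g,g',\dots,g^{(\sigma-1)})$. If $\deg P\le h$, then requiring $P[g]=0$ for all $g\in A$ imposes at most $2thD\le p^{s-1}$ linear conditions. There are $\binom{h+\sigma}{\sigma}>(h/\sigma)^\sigma\ge p^{s-1}$ coefficients, so a nonzero such $P$ exists. Choose one of least degree. It is not constant.

Let $Z_j$ be the last variable occurring in $P$. Since $h<p$, the derivative $\partial P/\partial Z_j$ is nonzero. By minimality, $S=(\partial P/\partial Z_j)[g]\ne0$ for some $g\in A$. The polynomial $S$ has at most $hD$ roots.

Suppose that $S(y)\ne0$ and that $\tilde g-g$ vanishes at $y$ to order exactly $e\ge\sigma$, for some $\tilde g\in A\setminus\{g\}$. Since $e<D<p$, its $i$th derivative vanishes to order exactly $e-i$ for $i\le j$. In the Taylor expansion of $P[\tilde g]-P[g]$, the term $S\cdot(\tilde g-g)^{(j)}$ has order $e-j\ge1$. Every other term has larger order. This contradicts $P[\tilde g]=P[g]=0$. ∎

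### C.2 Two Operations on Systems

Call an operation with parameter $L$ *safe* if it preserves both $t$-soundness and the existence of a solution, and if, for an absolute constant $C_*\ge2$,

- it multiplies the weight $\omega$ by at most $C_*$;
- it raises the balance by at most $C_*\eta\omega$;
- it multiplies the size by at most $C_*L^2$.

We describe operations by rewriting the energy. All vectors are permitted at new nodes.

**Hashing.** Let $(\varphi_y)$ be lossless, let $|A|,|B|\le t$, and let the sets $A_y$ be arbitrary. Then

$$|B\setminus A|\le\mathbb E_y\Big[|A_y|-|A|+|\varphi_y(B)\setminus A_y|+|\varphi_y(A)\setminus A_y|\Big]+\eta(|A|+|B|).\tag{6}$$

Indeed, $(1-\eta)|A\cup B|\le\mathbb E_y|\varphi_y(A\cup B)|$, and each image lies in $A_y$ or in one of the two displayed differences.

To *hash to dimension $\sigma$*, treat each arc $(u,v,\pi,\gamma)$ as follows. Identify $V_v$ with $\mathbb F[X]_{<\dim V_v}$ and take the maps of Lemma 8.1. Create $L$ new nodes with space $\mathbb F^\sigma$ and lists $A_y$. Replace the arc's energy term by $\gamma$ times the right side of (6), with $A=A_v$ and $B=\pi(A_u)$, and with $|A_u|$ in place of $|B|$.

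The energy can only increase, solutions extend by taking images, and the new prices sum to $2\eta\gamma$. So hashing is safe whenever Lemma 8.1 applies. Afterwards every arc ends at a node of dimension $\sigma$, and no old node has an incoming arc.

**Splitting.** Let $u$ be a node with no incoming arcs and with $R_u=V_u=V$. A *face* is a pair $e=(i,y)\in[3]\times[L]$, and $i$ is its *direction*. A *corner* $\mathbf y=(y_1,y_2,y_3)$ has the three faces $(i,y_i)$.

A *frame* for $u$ assigns a subspace $K_e\subseteq V$ to each face. Put $V_e=V/K_e$, put $V_{ee'}=V/(K_e+K_{e'})$ for faces of different directions, and let $V_{\mathbf y}$ be the quotient by all three subspaces of a corner. A frame must satisfy three conditions.

- **(F1)** The quotient maps $V_e\to V_{ee'}$ are lossless as $e'$ ranges over one direction. So are the maps $V_{ee'}\to V_{\mathbf y}$ as the third face varies.
- **(F2)** Suppose vectors $x_e\in V_e$ are given on more than half the faces of each direction, and any two from different directions agree in $V_{ee'}$. Then they are the images of one vector of $V$.
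- **(F3)** For each arc leaving $u$, its map factors as $\pi=\pi'g$ through a linear map $g:V\to M$. There is a lossless family $(\psi_y)_{y\in[L]}$ of surjections from $M$ such that $\psi_yg$ vanishes on $K_{(3,y)}$.

**Lemma 8.2.** *Given frames for any set of such nodes, there is a safe operation that replaces these nodes by nodes whose spaces are quotients of the spaces $V_e$ and $M$.*

*Proof.* The nodes can be treated independently, so consider one of them. Create nodes for all $V_e$ and $V_{ee'}$. With a bar denoting the image in $V_{ee'}$, define

$$\Gamma=\mathbb E_{\mathbf y}\Big[\sum_{\{e,e'\}}\Big(2|A_{ee'}|-|A_e|-|A_{e'}|+2|\bar A_e\setminus A_{ee'}|+2|\bar A_{e'}\setminus A_{ee'}|\Big)+8\eta\sum_e|A_e|\Big],$$

where the sums run over the faces of $\mathbf y$. This energy expression has weight $O(1)$ and balance $24\eta$. Let $\lambda=\mathbb E_y|A_{(3,y)}|$.

We will show that, for any lists of size at most $t$, there is $A\subseteq V$ with $|A|\le t$ and

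$$\big||A|-\lambda\big|\le52\,\Gamma,\qquad\mathbb E_y\big|(A\bmod K_{(3,y)})\setminus A_{(3,y)}\big|\le24\,\Gamma.\tag{7}$$

**Step 1: Triangles.** Call $x\in A_e$ and $x'\in A_{e'}$ *partners* if they have the same image in $V_{ee'}$ and no other vector of either list has that image. A *triangle* at a corner consists of three pairwise partners, one from each face.

At a corner $\mathbf y$, let $\kappa_e$ be $|A_e|$ minus the size of the image of $A_e$ in $V_{\mathbf y}$. Put

$$\nu(\mathbf y)=2\sum_e\kappa_e+\sum_{\{e,e'\}}|\bar A_e\triangle\bar A_{e'}|.$$

Call a value in $V_{\mathbf y}$ *bad* if it is the image of two vectors in one face list, or of an element of one of these symmetric differences. A value that is not bad and occurs in one face list occurs exactly once in each, and its three preimages form a triangle.

There are at most $\sum\kappa_e+\sum|\bar A_e\triangle\bar A_{e'}|$ bad values. The number of vectors of $A_e$ with a bad image exceeds this by at most $\kappa_e$. So in each face list, all but at most $\nu(\mathbf y)$ vectors lie in triangles at $\mathbf y$.

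We have $|\bar A_e\triangle\bar A_{e'}|=2|\bar A_e\cup\bar A_{e'}|-|\bar A_e|-|\bar A_{e'}|$. This is at most the corresponding summand of $\Gamma$ plus $\kappa_e+\kappa_{e'}$. Applying (F1) twice shows that $\kappa_e$ averages at most $2\eta|A_e|$ over the corners containing $e$. Hence $\mathbb E\,\nu\le\Gamma$.

**Step 2: Following partners.** By averaging, there are $a,b\in[L]$ for which

$$\nu^*(\mathbf y)=\nu(a,y_2,y_3)+\nu(a,b,y_3)+\nu(y_1,b,y_3)+\nu(\mathbf y)$$

has expectation at most $4\Gamma$. For $x\in A_{(1,a)}$, let $x_e$ be its partner in $A_e$ when $e$ has direction 2 or 3. When $e$ has direction 1, let $x_e$ be the partner of $x_{(2,b)}$. Each map $x\mapsto x_e$ is a partial injection. Say that $x$ *succeeds* at $\mathbf y$ if its three vectors there are defined and form a triangle. Let $\epsilon_x$ be its probability of failing at a random corner.

Suppose $z\in A_{(3,y_3)}$ lies in triangles at all four corners in $\nu^*(\mathbf y)$, and let $x$ be its partner in $A_{(1,a)}$. The first three triangles show in turn that $x_{(2,y_2)}$, $x_{(2,b)}$ and $x_{(1,y_1)}$ are partners of $z$. The fourth shows that $x$ succeeds at $\mathbf y$.

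Thus at least $|A_{(3,y_3)}|-\nu^*(\mathbf y)$ vectors succeed at $\mathbf y$. Also $|A_{(1,a)}|\le|A_{(3,y_3)}|+\nu(a,b,y_3)$. Taking expectations gives

$$\big||A_{(1,a)}|-\lambda\big|\le4\Gamma,\qquad\sum_x\epsilon_x\le8\Gamma.$$

**Step 3: Gluing.** Discard every $x$ with $\epsilon_x\ge1/6$. This discards at most $48\Gamma$ vectors. For a remaining $x$, call a face *good* if $x$ fails on at most a third of its corners. In each direction, at most a fraction $3\epsilon_x<1/2$ of the faces is not good.

Let $e,e'$ be good faces of different directions. For at least a third of the faces $e''$ in the remaining direction, $x_{e''}$ is a partner of both $x_e$ and $x_{e'}$. Then $x_e$ and $x_{e'}$ agree in $V_{\mathbf y}$. By (F1), two distinct vectors of $V_{ee'}$ agree there with probability at most $2\eta<1/3$. So $x_e$ and $x_{e'}$ agree in $V_{ee'}$.

By (F2), some $\hat x\in V$ has image $x_e$ on every good face. Any two remaining vectors share a good face, so $x\mapsto\hat x$ is injective. The set $A$ of all $\hat x$ satisfies (7), the second bound being $\sum_x3\epsilon_x\le24\Gamma$.

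**Step 4: The new energy.** Replace $c_u|A_u|$ by $c_u\lambda+52|c_u|\Gamma$. By (7), this is at least $c_u|A|$.

For each arc $(u,v,\pi,\gamma)$, create a node with space $M$ and list $A_M$, and nodes with spaces $\psi_y(M)$ and lists $A_y$. By (F3), $\psi_yg$ induces a map $\rho_y$ on $V_{(3,y)}$. We have

$$|\pi(A)\setminus A_v|\le|\pi'(A_M)\setminus A_v|+|g(A)\setminus A_M|.$$

By (6) and (7), the right side is at most

$$
\begin{aligned}
&|\pi'(A_M)\setminus A_v|+24\Gamma+\eta\,(|A_M|+\lambda+52\Gamma)\\
&\quad+\mathbb E_y\Big[|A_y|-|A_M|+|\rho_y(A_{(3,y)})\setminus A_y|+|\psi_y(A_M)\setminus A_y|\Big].
\end{aligned}
$$

This expression has weight $O(1)$ and balance $O(\eta)$. Replace the arc's term by $\gamma$ times it, and delete $u$.

The new energy is at least the old energy at $A_u=A$, so $t$-soundness is preserved. Solutions extend by taking images. Each old node or arc produces $O(L^2)$ new ones, so the operation is safe. ∎

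### C.3 Reducing the Width

**The Initial System.** Create a root with space $\mathbb F^N=\mathbb F[X]_{<N}$ and price $-\delta/2$, with all vectors permitted. Its coordinates include the variables of the formula. For each clause $C$ and each $y\in[p]$, create a *clause node* of price 0 and an arc to it from the root, with map

$$x\mapsto\big(x\bmod(X-y)^s,\ x|_C\big).$$

The permitted vectors are those whose second component is a Boolean assignment satisfying $C$. The arcs have equal coefficients summing to 1. Since $p^{1/s}\ge N^2$, Lemma 8.1 applies whenever $\sigma=s$, $D\le N$ and $L=p$.

A satisfying assignment gives a solution. For a no-instance, each vector of a root list $A$ fails to give a satisfying Boolean assignment to at least a $\delta$ fraction of the clauses. Applying losslessness to the vectors that fail each clause gives $\mathcal E\ge(-\delta/2+(1-\eta)\delta)|A|\ge0$ when $|A|\le t$.

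The system has balance $-\delta/2$, weight at most 2, and size at most $p^2$. Clause nodes have dimension at most $s+3$ and will never be split.

**Tensor Rounds.** Suppose the width is at most $B$, where $s^{20}<B\le N$. Put

$$\sigma=\lceil B^{1/10}\rceil,\qquad D=\sigma^2,\qquad L=\lceil B^2p^{s/\sigma}/\eta\rceil\le p.$$

Lemma 8.1 applies with these $\sigma,L$ and any degree bound up to $B$. Hash to dimension $\sigma$. Then split every node of dimension above $B^{0.95}$ using the following frame.

Write $V=V'\oplus V''$. Here $V'$ consists of the polynomials in $X_1,X_2,X_3$ of individual degree less than $D$ with coefficients in some vector space, and $\dim V''<D^3$. Let $K_{(i,y)}$ be the multiples of $(X_i-y)^\sigma$ in $V'$. Lemma 8.1 gives (F1).

For (F2), the components in $V''$ all agree. Choose $\sigma$ of the given faces of direction 1, and interpolate them by the Chinese remainder theorem. On a given face of direction 2 or 3, the difference between the interpolant and the given vector has $X_1$-degree below $\sigma^2$. It is divisible by $(X_1-y)^\sigma$ for $\sigma$ values of $y$, so it is zero. The same argument in $X_2$ then handles the other faces of direction 1.

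For (F3), write $x'=\sum_{j<D}x_jX_3^j$ and $\pi(x',x'')=\sum_j\pi_j(x_j)+\pi''(x'')$. Define

$$g(x',x'')=\Big(\Big(\sum_j\pi_jX_3^{D-1-j}\Big)\cdot x',\ x''\Big)\in M=\mathbb F^\sigma[X_3]_{<2D}\oplus V''.$$

The coefficient of $X_3^{D-1}$, together with $x''$, determines $\pi(x',x'')$. Let $\psi_y$ reduce the first component modulo $(X_3-y)^\sigma$ and keep the second. This family is lossless, and $\psi_yg$ vanishes on $K_{(3,y)}$.

The new dimensions are at most $\max(B/\sigma,2\sigma^3)+\sigma^6\le B^{0.95}$, because $s$ is large. Starting from $B=N$, we repeat with $B^{0.95}$ in place of $B$ until $B\le s^{20}$. This takes at most $20\ln\ln N$ rounds.

Over these rounds, $\prod B^2\le N^{40}$. Also $\sum s/\sigma\le\sum sB^{-1/10}\le1$, since the terms of the second sum at least double in each round and the last is below $1/s$. Hence $\prod L\le N^{40+o(1)}p\le p^2$, and the size after these rounds is at most $p^{11}$.

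**Linear Rounds.** The width is now at most $s+b$ with $b=s^{20}$. While $b\ge4r$, we replace $b$ by $3b/4$ using one hashing and one splitting, both with $L=p$. There are at most $70\ln s+1$ such rounds, and each multiplies the size by at most $p^5$. So the size stays at most $p^r$ throughout.

Hash to dimension $s$. For each node of dimension above $s+3b/4$, we choose a decomposition

$$V=Z\oplus U_1\oplus U_2\oplus U_3,\qquad\dim Z=s,\qquad r\le\dim U_i\le\lceil b/3\rceil,$$

such that $\pi(Z\oplus U_3)=\pi(V)$ for every outgoing map $\pi$.

To find it, define for a subspace $S$ the nonnegative integer

$$\Psi(S)=\sum_\pi\big(p^{\dim\pi(V)-\dim\pi(S)}-1\big).$$

We have $\Psi(0)<p^{s+r}$. Adding a uniform vector to $S$ lowers a dimension gap $j$ by one with probability $1-p^{-j}$. So the expected new value of $\Psi$ is $\Psi(S)/p$. We can find a vector at least this good by fixing its coordinates one at a time, because linear algebra gives each conditional expectation. After $s+r$ additions, $\Psi(S)=0$. It then suffices to take $Z\oplus U_3\supseteq S$.

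Identify $Z$ with $\mathbb F[X]_{<s}$, and extend this to identify each $Z\oplus U_i$ with $\mathbb F[X]_{<s+\dim U_i}$. Let $K_{(i,y)}$ be the multiples of $(X-y)^s$ in $Z\oplus U_i$. Then $Z\oplus U_i=Z\oplus K_{(i,y)}$, so at every corner

$$V=Z\oplus K_{(1,y_1)}\oplus K_{(2,y_2)}\oplus K_{(3,y_3)}.\tag{8}$$

Each map in (F1) is reduction modulo $(X-y)^s$ on one $Z\oplus U_i$ and the identity on any remaining summand. So (F1) holds.

For (F2), two given vectors of directions 1 and 2 agree in their common quotient, so they lift to some $x\in V$. By (8), a vector on one face of a corner is determined by its images in the two quotients shared with the other faces. Hence $x$ matches every given vector of direction 3. By the same reasoning, it then matches all given vectors of directions 1 and 2.

For (F3), put $M=Z\oplus U_3$. Since $\pi(M)=\pi(V)$, there is a projection $g:V\to M$ with $\pi g=\pi$. Let $\psi_y$ be reduction modulo $(X-y)^s$.

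Splitting with these frames leaves width at most $s+3b/4$, because $2\lceil b/3\rceil\le3b/4$ for $b\ge24$. When the rounds end, the width is at most $s+4r$.

**Final Accounting.** For large $N$ we have used at most $I=\lceil42\ln\ln N\rceil$ safe operations, a bound that does not depend on $\eta$. The weight is at most $2C_*^I=(\log N)^{O(1)}$, and the balance has risen by at most $2IC_*^I\eta$. Choose $1/\eta=(\log N)^{O(1)}$ so that this rise is at most $\delta/4$.

Finally, multiply all prices and coefficients by $p^{r+1}$ and round them up. This preserves solutions and $t$-soundness. The balance becomes at most $-\delta p^{r+1}/4+p^r\le-1$, and the weight is at most $p^{r+2}$.

Every intermediate system has polynomially many nodes and arcs, matrices of dimension at most $N$, and rational numbers of polynomial length. The construction is therefore deterministic and runs in polynomial time. ∎
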